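# Private Reinforcement Learning Against Past and Future Users: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two versions of joint differential privacy (JDP) are used in sequential decision making. The version of Shariff and Sheffet hides a user's data from later users. The version of Vietri, Balle, Krishnamurthy and Wu hides it from earlier and later users together. We ask how much this choice can change the cost of learning, and show that the answer is exponential. We construct a class of one-step MDPs with $S$ states that can be learned in $O(\log^2 S/\varepsilon)$ episodes under the first definition. Under the second it requires $\Omega(S)$ episodes, even with approximate privacy. General conversions show that the gap cannot be substantially larger. Finally, for noiseless linear contextual bandits and every fixed $k$, we show that going from $k$ to $k+1$ colluding users can raise the regret from $O(\log T/\varepsilon)$ to $\Omega(\sqrt T)$.

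## 1 Introduction

An agent that serves a sequence of users acts on what it has learned from them, so its later actions can disclose their data. Joint differential privacy [KPRU14] limits this disclosure while letting each user's own actions depend on that user's data. To apply it to a sequential protocol, one must decide which other users may pool what they see.

Shariff and Sheffet [SS18] protect user $t$ from the users who arrive after $t$. We call this *forward JDP*. The choice looks harmless, because earlier users receive their actions before user $t$ has said anything. Vietri et al. [VBKW20] observed that it is not. A counter that adds one fixed noise value to all its partial sums is forward private, yet users $t-1$ and $t+1$ can subtract their outputs and recover the input of user $t$. They therefore required privacy against all other users. We reserve the name JDP for their definition.

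That example concerns a mechanism. The task it solves, counting, remains easy under the stronger definition: the binary mechanism loses only polylogarithmic factors [DNPR10, CSS11]. One might expect that every forward private learner can be repaired at a similar cost. This leads to our question: *how much harder can a learning problem become when earlier users join the coalition?*

We show that it can become exponentially harder. There are problems on which a disclosure like that of the leaky counter is the only way to learn quickly.

**Overview of our results.** Our separations use horizon $H=1$ and i.i.d. users with uniform initial states. In this overview, $\varepsilon\le1$ and the accuracy and confidence are constants.

We first give a class of MDPs with $S$ states and rewards in $\{0,\frac12,1\}$. An $\varepsilon$-forward-JDP algorithm, Relay, learns it with sample complexity and regret

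$$O\!\left(\frac{\log^2 S}{\varepsilon}\right).$$

On the same class, every $(\varepsilon,S^{-3})$-JDP agent needs $\Omega(S)$ episodes, and its regret over $T$ episodes is

$$\Omega(\min\{T,S\}).$$

This class has $S^{O(\log S)}$ actions. With polynomially many actions, the two sample complexities are $O(\log S/\varepsilon)$ and $\Omega(S^{1/3})$, and the rewards may be Bernoulli.

The separation is tight in two senses. For any horizon, a class learnable in $T$ episodes under $\varepsilon$-forward JDP is learnable in $e^{O(\varepsilon T)}\mathrm{poly}(H,1/\varepsilon)$ episodes under $\varepsilon$-JDP, and our construction requires $e^{\Omega(\varepsilon T)}$. For $H=1$ and a constant number of reward values, $O(ST^2/\varepsilon)$ episodes also suffice, so the linear dependence on $S$ is optimal up to logarithms.

We also give a version with linear rewards, in which the regret is $O(\log T/\varepsilon)$ under forward JDP and $\Omega(\sqrt T)$ under JDP. For every fixed $k$, the same gap separates privacy against $k$ colluders from privacy against $k+1$.

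These results concern classes of MDPs that are known to the agent. We do not claim a separation for the minimax rate over all tabular MDPs.

### 1.1 Related Work

The closest work is the counter example of [VBKW20, Section 2.2]. We know of no earlier separation between the two definitions in sample complexity or regret. Both are in use. For example, the anticipating privacy of [CSW22] is a forward notion, while [Zho26] protects against all other users.

Several papers separate other pairs of definitions. Luu [Luu26] shows that JDP allows polynomially smaller bandit regret than privacy of the entire action sequence. That paper also refutes a lemma behind the lower bounds of [VBKW20]; we use none of those bounds. Bun, Gaboardi and Wagaman [BGW26] separate oblivious from adaptive privacy under continual observation. Cohen et al. [CDK+26] show that it is costly to add an unlearning requirement on future outputs to continual privacy. Kannan et al. [KMRR15] separate privacy against one user from joint privacy in a one-shot exchange market.

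Our constructions borrow from communication complexity. Relay treats the past and the future as the two servers of a private information retrieval scheme [CGKS98]. Its rewards are parities across matchings, as in the Boolean hidden matching problem [GKK+07]. Its last step is the generic private learner of [KLN+11], applied to parities. The conversions in Section 7 use known ideas: running a private learner on dummy data [BNS13, CR25], and private sampling [RSSS21].

## 2 Preliminaries

### 2.1 Markov Decision Processes

We use the episodic model of [VBKW20], with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. Before episode $t$ the agent chooses a policy $\pi_t$ from its coins and past observations. After $T$ episodes it releases a policy $\pi_{T+1}$. Let $\rho^\pi$ be the expected total reward of $\pi$, and let $\rho^*=\max_\pi\rho^\pi$. A policy is *$\alpha$-optimal* if $\rho^*-\rho^\pi\le\alpha$, and

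$$\mathrm{Regret}(T)=\sum_{t=1}^T(\rho^*-\rho^{\pi_t}).$$

Except in Theorem 10(a), we take $H=1$. Episode $t$ then consists of a state $s_t$, the action $a_t=\pi_t(s_t)$, and a reward.

### 2.2 Privacy in RL

A user specifies an initial state and a response to every sequence of actions. For $H=1$ this is a state and one reward per action. Utility is measured on users drawn independently from an MDP, while privacy must hold for arbitrary users. Two user sequences are *$t$-neighbors* if they agree outside position $t$.

For a coalition $C\subseteq[T]$, let $\mathcal M_C(U)$ consist of the released policy and the actions that agent $\mathcal M$ gives to the members of $C$ on user sequence $U$.

**Definition 1.** An agent *$(\varepsilon,\delta)$-protects $t$ from $C$* if, for all $t$-neighbors $U,U'$ and all events $E$,

$$\Pr[\mathcal M_C(U)\in E]\le e^\varepsilon\Pr[\mathcal M_C(U')\in E]+\delta .$$

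The agent is

- *$(\varepsilon,\delta)$-JDP* if it protects every $t$ from $[T]\setminus\{t\}$;
- *$(\varepsilon,\delta)$-forward JDP* if it protects every $t$ from $\{t+1,\dots,T\}$;
- *$(\varepsilon,\delta)$-private against $k$ colluders* if it protects every $t$ from every $C\not\ni t$ with $|C|\le k$.

We omit $\delta$ when it is zero. The definition in [SS18] has no released policy and gives each user a single reward, so our forward private agents satisfy it as well.

### 2.3 Selection Mechanism

Both of our fast algorithms are *block agents*. Such an agent divides its first episodes into $n$ blocks of a fixed length. In block $i$ it uses only fresh coins and the responses of that block's users, and it computes a score $q_i:\Theta\to\{0,1\}$ on a fixed set $\Theta$ of actions. It then applies the exponential mechanism [MT07]:

$$\Pr[\hat\theta=\theta]\ \propto\ \exp\Big(\frac\varepsilon2\sum_{i=1}^n q_i(\theta)\Big). \tag{1}$$

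It plays $\hat\theta$ in all remaining episodes and releases this constant policy. If the episodes run out before the blocks are complete, it releases a fixed policy.

**Lemma 1.** *Suppose that $t$ lies in no block, or that the joint law of the actions given to $C$ inside the block of $t$ is the same for all $t$-neighbors. Then a block agent $\varepsilon$-protects $t$ from $C$.*

*Proof.* The data of users outside the blocks are never used, so let $t$ lie in block $i$. Fix the user sequence. Let $Y$ be the actions given to $C$ in block $i$, and let $Z$ be all actions and scores in the other blocks. Then $Z$ is independent of $(Y,q_i)$, and the law of $(Y,Z)$ does not depend on user $t$. This settles the case of an incomplete run.

Otherwise, let $\nu_Z$ be the distribution (1) with $q_i$ omitted. Including $q_i$ multiplies each weight, and the sum of the weights, by a factor in $[1,e^{\varepsilon/2}]$. Hence $\Pr[Y=y,Z=z,\hat\theta=\theta]$ is within a factor $e^{\pm\varepsilon/2}$ of

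$$\Pr[Y=y]\,\Pr[Z=z]\,\nu_z(\theta),$$

which does not depend on user $t$. Finally, $\mathcal M_C$ is a function of $(Y,Z,\hat\theta)$. ∎

## 3 The Relay Algorithm

We first define the class that Relay learns. Fix integers $\ell,d\ge1$ and let $S=2^\ell$. The initial state is uniform on $[S]$.

**The graph.** We use two classical facts. For all $k,g\ge3$ there is a simple $k$-regular graph with girth at least $g$ and at most $4k^g$ vertices [ES63]. The edges of a $2S$-regular graph can be partitioned into $S$ spanning $2$-regular subgraphs [Pet91].

Take a $2S$-regular graph $G$ with girth at least $2d+1$ on a set $V$ with $|V|\le4(2S)^{2d+1}$. Orienting the cycles of the $S$ subgraphs gives permutations $\sigma_1,\dots,\sigma_S$ of $V$. For each $v$, the points $\sigma_s(v)$ and $\sigma_s^{-1}(v)$, $s\in[S]$, are the $2S$ distinct neighbors of $v$.

A *pointer* is a pair $g=(v,w)\in V\times\mathbb F_2^\ell$. For $\theta\in\mathbb F_2^\ell$ we write

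$$\sigma_s g=(\sigma_s(v),w),\qquad \langle\theta,g\rangle=\langle\theta,w\rangle\in\mathbb F_2 .$$

Thus $\langle\theta,\sigma_sg\rangle=\langle\theta,g\rangle$.

The *layered graph* has a node $(j,g)$ for each $0\le j\le d$ and each pointer $g$. For $1\le j\le d$ and each state $s$, an edge *labelled $s$* joins $(j-1,g)$ to $(j,\sigma_sg)$.

**Lemma 2.** *Any two nodes of the layered graph are joined by at most one simple path with $d$ edges.*

*Proof.* The map $(j,(v,w))\mapsto v$ sends the neighbors of a node injectively to neighbors of $v$ in $G$. A cycle therefore maps to a closed non-backtracking walk in $G$, which has more than $2d$ edges. Two distinct paths as in the statement would contain a cycle with at most $2d$ edges. ∎

**The class $\mathcal C_{S,d}$.** An MDP $M_{\theta,x}$ is specified by a secret $\theta\in\mathbb F_2^\ell$ and a bit $x_j(g)\in\mathbb F_2$ at each node. There are two kinds of action.

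A *guess* $\theta'\in\mathbb F_2^\ell$ has reward $1$ if $\theta'=\theta$ and reward $0$ otherwise.

A *probe* $(j,g)$ consists of a type $0\le j\le d+1$ and a pointer $g$. In state $s$ it produces the bit

$$
b=\begin{cases}
x_0(g) & j=0,\\
x_{j-1}(g)+x_j(\sigma_sg) & 1\le j\le d,\\
x_d(g)+\langle\theta,g\rangle & j=d+1.
\end{cases}\tag{2}
$$

Its reward is $\frac12$ if $b=1$ and $0$ otherwise. There are $A=S^{O(d)}$ actions, and the optimal policy always guesses $\theta$.

The bits $x$ mask the secret, and they cancel along a path from layer $0$ to layer $d$. Which edge leaves the current node is decided by the user's state. Relay starts at a random node and follows these edges.

> **Algorithm 1: Relay.** Parameters: $\varepsilon\in(0,1]$ and $\beta\in(0,1)$.
>
> 1. Set $n=\lceil 8\ln(S/\beta)/\varepsilon\rceil$.
> 2. For each block $i=1,\dots,n$:
>    - Draw a uniform pointer $g_i$. Set $g\leftarrow g_i$ and $y_i\leftarrow0$.
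>    - For $j=0,\dots,d+1$: receive the next user's state $s$ and play $(j,g)$. If the reward is positive, flip $y_i$. If $1\le j\le d$, set $g\leftarrow\sigma_sg$.
>    - Set $q_i(\theta')=\mathbf 1[\langle\theta',g_i\rangle=y_i]$ for each guess $\theta'$.
> 3. Draw $\hat\theta$ from (1). Play and release the guess $\hat\theta$.

The pointer plays the role of the leaky counter of [VBKW20]: it accumulates the users' states on top of a single random value. By Lemma 2, the first and last users of a block can together recover the states of all $d$ users between them.

## 4 Privacy Analysis of Relay

Despite this disclosure, later users alone learn very little.

**Theorem 3.** *Relay is $\varepsilon$-forward JDP.*

*Proof.* Fix an arbitrary user sequence and a user $t$ in block $i$. The pointer after episode $t$ is the image of the uniform pointer $g_i$ under a permutation determined by the users' states. It is therefore uniform, whatever the data of user $t$. The remaining actions of the block are a function of this pointer and the states of later users, so their joint law does not depend on user $t$. Lemma 1 completes the proof. ∎

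## 5 PAC and Regret Analysis of Relay

**Theorem 4 (PAC and regret guarantee).** *On every MDP in $\mathcal C_{S,d}$, with probability at least $1-\beta$, every policy that Relay plays or releases after the first*

$$(d+2)\left\lceil\frac{8\ln(S/\beta)}{\varepsilon}\right\rceil$$

*episodes is optimal. On this event the same quantity bounds its regret, for every $T$.*

*Proof.* The bits (2) of block $i$ telescope, so $y_i=\langle\theta,g_i\rangle$. Fix $\theta'\ne\theta$. The differences $D_i=q_i(\theta)-q_i(\theta')$ are then independent and uniform on $\{0,1\}$. By (1),

$$\Pr[\hat\theta=\theta']\le\mathbb E\exp\Big(-\frac\varepsilon2\sum_iD_i\Big)=\Big(\frac{1+e^{-\varepsilon/2}}2\Big)^n\le e^{-\varepsilon n/8}\le\frac\beta S,$$

where we used $e^{-\varepsilon/2}\le1-\varepsilon/4$. A union bound over $\theta'$ gives $\hat\theta=\theta$ with probability at least $1-\beta$. Each earlier episode adds at most $1$ to the regret. ∎

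## 6 Lower Bounds

We now show that no JDP agent comes close to this guarantee.

**Theorem 5 (PAC and regret lower bound).** *Let $\varepsilon\ge0$ and $\delta\le S^{-3}$, and let $N$ be an integer with*

$$1\le N\le\min\Big\{T,\ \frac{e^{-\varepsilon}}{64}\,S^{d/(d+2)}\Big\}.$$

*For every $(\varepsilon,\delta)$-JDP agent there is an MDP in $\mathcal C_{S,d}$ on which both of the following hold:*

1. *With probability at least $7/8$, none of $\pi_1,\dots,\pi_{N+1}$ is $\frac14$-optimal.*
2. *$\mathbb E[\mathrm{Regret}(T)]\ge N/4$.*

For $d=\ell$ we have $S^{d/(d+2)}\ge S/4$. At $\varepsilon\le1$ and constant $\beta$, Theorems 4 and 5 therefore separate $O(\log^2S/\varepsilon)$ from $\Omega(S)$. The lower bound remains $\Omega(\sqrt S)$ if the JDP agent is allowed $\varepsilon=\frac12\ln S$. For $d=1$ they separate $O(\log S/\varepsilon)$ from $\Omega(S^{1/3})$.

The proof has two steps. A JDP agent is unlikely to probe a complete path (Lemma 7), and without such a path its probes say nothing about $\theta$ (Lemma 8).

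We say that an episode *touches* the nodes whose bits appear in (2). A probe of type $1,\dots,d$ *probes* the edge between its two nodes, and the label of that edge is the episode's state. A sequence of state-action pairs is *linked* if its probed edges connect a node touched by a probe of type $0$ to a node touched by a probe of type $d+1$. The connecting path may move back and forth between layers.

### 6.1 Private Agents Rarely Complete a Path

We use privacy only through the following inequality.

**Lemma 6.** *Consider an MDP with $H=1$, uniform initial states and deterministic rewards. Suppose the agent $(\varepsilon,\delta)$-protects $t$ from $C$. Let $Z$ consist of $\mathcal M_C$ and all states other than $s_t$. For every function $F$ with values in $[0,B]$,*

$$\mathbb E\,F(Z,s_t)\le\frac{e^\varepsilon}S\,\mathbb E\sum_sF(Z,s)+\delta B .$$

*Proof.* In this MDP a user is determined by their state. Condition on the other states. For any $s,s'$, apply Definition 1 to the events $\{F(Z,s)>u\}$ and integrate over $u\in[0,B]$. This gives

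$$\mathbb E[F(Z,s)\mid s_t=s]\le e^\varepsilon\,\mathbb E[F(Z,s)\mid s_t=s']+\delta B.$$

Now average over independent uniform $s,s'$ and over the other states. ∎

**Lemma 7.** *Let $N\le T$ and $e^\varepsilon N\le S/2$. On any MDP in $\mathcal C_{S,d}$, the first $N$ episodes of an $(\varepsilon,\delta)$-JDP agent are linked with probability at most*

$$4N^2\Big(\frac{e^\varepsilon N}S\Big)^d+8\delta N^3 .$$

*Proof.* A *span* is a tuple $(t',z',t'',z'')$ with $t',t''\le N$ such that episode $t'$ touches node $z'$, episode $t''$ touches node $z''$, and the layered graph has a simple path with $d$ edges from $z'$ to $z''$. There are at most $4N^2$ spans. By Lemma 2, a span determines the labels $\lambda_1,\dots,\lambda_d$ along its path.

For $J\subseteq[N]$ and $0\le j\le d$, let $X_j(J)$ count the spans with $t',t''\in J$ for which there exist distinct

$$t_1,\dots,t_j\in J\setminus\{t',t''\}\quad\text{with}\quad s_{t_1}=\lambda_1,\ \dots,\ s_{t_j}=\lambda_j .$$

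Write $X_j=X_j([N])$.

We claim that $X_d\ge1$ if the episodes are linked. Take a simple linking path. It joins layers $0$ and $d$, so it has at least $d$ edges. Let $t_1,\dots,t_d$ be episodes that probe its first $d$ edges. Its first node is touched by an episode $t'$ of type $0$. The node reached after $d$ edges is touched by an episode $t''$ that probes the next edge or, if the path ends there, has type $d+1$. These $d+2$ episodes are distinct, which proves the claim.

It remains to bound $\mathbb EX_d$. Fix $j\ge1$. For $t\le N$, let $F_t(s)$ be the number of spans that are counted by $X_{j-1}([N]\setminus\{t\})$ and have $\lambda_j=s$. The function $F_t$ is determined by the states and actions of episodes other than $t$. Moreover,

$$0\le F_t\le4N^2,\qquad\sum_sF_t(s)\le X_{j-1},\qquad X_j\le\sum_{t\le N}F_t(s_t).$$

The last inequality holds because a span counted by $X_j$ is counted by $F_{t_j}(s_{t_j})$. Lemma 6 now gives

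$$\mathbb EX_j\le\frac{e^\varepsilon N}S\,\mathbb EX_{j-1}+4\delta N^3 .$$

Iterating from $X_0\le4N^2$, with $e^\varepsilon N/S\le\frac12$, yields the stated bound on $\mathbb EX_d$. ∎

This is where the two definitions part. The function $F_t$ uses episodes on both sides of $t$, so forward JDP does not control it.

### 6.2 Unlinked Probes Hide the Secret

**Lemma 8.** *Fix an unlinked sequence of state-action pairs and let $x$ be uniform. The joint law of the probe rewards under $M_{\theta,x}$ does not depend on $\theta$.*

*Proof.* Let $K$ consist of the nodes touched by probes of type $d+1$, together with all nodes connected to them by probed edges. Define

$$x'_j(g)=x_j(g)+\langle\theta,g\rangle\,\mathbf 1[(j,g)\in K].$$

The map $x\mapsto x'$ is a bijection. It suffices to check that $(\theta,x')$ produces the same bits as $(0,x)$.

- A node touched by a probe of type $0$ is outside $K$, because the sequence is unlinked.
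- The ends of a probed edge are both inside $K$ or both outside it, and they have the same value of $\langle\theta,\cdot\rangle$.
- For a probe of type $d+1$, we have $x'_d(g)+\langle\theta,g\rangle=x_d(g)$. ∎

*Proof of Theorem 5.* If $N=T$, add for the analysis an episode $T+1$ in which the released policy is played on a fresh state. Let $\tau$ be the first episode in which the agent guesses $\theta$. Draw $\theta$ and $x$ independently and uniformly.

Consider a reference experiment in which probes are answered as in $M_{0,x}$ and every guess has reward $0$. Fix $\theta$, the states and the agent's coins. By Lemma 8, a history that is unlinked and contains no guess of $\theta$ has the same probability in the real and reference experiments. Such a history also determines the next action. Hence, for each $\theta$ and $t$,

$$\Pr[\tau=t\text{ and the first }t-1\text{ episodes are unlinked}\mid\theta]\le\Pr\nolimits_{\rm ref}[a_t=\theta].$$

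The right side averages to at most $1/S$ over $\theta$. Every prefix of an unlinked sequence is unlinked, so Lemma 7 gives

$$\Pr[\tau\le N+1]\le\frac{N+1}S+\frac{4(e^\varepsilon N)^{d+2}}{S^d}+8\delta N^3\le\frac1{32}+\frac{12}{64^3}\le\frac1{16}.$$

Fix an MDP $M_{\theta,x}$ on which $\Pr[\tau\le N+1]\le\frac1{16}$. Every action other than the guess $\theta$ loses at least $\frac12$. The expected regret is therefore at least $\frac{15}{16}\cdot\frac N2\ge\frac N4$.

For the same reason, a $\frac14$-optimal policy guesses $\theta$ on at least half of the states. The first time such a policy is played, the fresh state triggers this guess with probability at least $\frac12$. So one of $\pi_1,\dots,\pi_{N+1}$ is $\frac14$-optimal with probability at most $2\Pr[\tau\le N+1]\le\frac18$. ∎

**Remark (Bernoulli rewards).** For $d=1$ the separation persists if every reward is replaced by a Bernoulli variable with the same mean. The lower bound carries over, because an agent can round deterministic rewards at random without affecting JDP.

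For the upper bound, let Relay record the bit $1$ when the reward is $1$, and record $1$ with probability $\frac13$ otherwise. Each recorded bit is then wrong independently with probability $\frac13$. So $y_i$ is correct with probability $(1+\lambda)/2$, where $\lambda=1/27$, and $\mathbb ED_i=\lambda/2$ and $\mathbb ED_i^2=\frac12$. Use (1) with $\lambda\varepsilon$ in place of $\varepsilon$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\lambda\varepsilon D_i/2}\le1-\lambda^2\varepsilon/8$. Thus $O(\log(S/\beta)/\varepsilon)$ blocks still suffice.

### 6.3 Linear Rewards and Bounded Coalitions

The phenomenon does not depend on parities or on a hidden best action. It also occurs when the agent must choose between two treatments in the presence of additive nuisance parameters.

Fix $k\ge1$ and put $c=1/(8(k+2))$. States are uniform on $\mathbb Z_S$. The class $\mathcal L_{S,k}$ has real parameters $\theta$, $z(s)$ and $x_i(g)$, for $0\le i\le k$ and $s,g\in\mathbb Z_S$. Each ranges freely over $[-c,c]$. The actions and their deterministic rewards are as follows.

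| Action | Reward in state $s$ |
|---|---|
| $\mathrm{single}(i,g)$ | $\frac14+x_i(g)$ |
| $\mathrm{sum}(g_1,\dots,g_k)$ | $\frac14+\theta+x_0(s+g_1+\dots+g_k)+\sum_{i=1}^kx_i(g_i)$ |
| $+$ or $-$ | $\frac34\pm\theta+z(s)$ |

This is a linear contextual bandit of dimension $(k+2)S+2$, whose known features have at most $k+3$ nonzero entries. The first two rows lie in $[\frac18,\frac38]$ and the last in $[\frac23,\frac56]$. The optimal action is therefore the sign of $\theta$.

**Theorem 9.** *Let $T\ge2$ and $\varepsilon>0$.*

*(a) There is an agent that is both $\varepsilon$-forward JDP and $\varepsilon$-private against $k$ colluders, and that satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le(k+2)\Big\lceil\frac{2\ln T}\varepsilon\Big\rceil+1$$

*on every MDP in $\mathcal L_{S,k}$.*

*(b) Let $S\ge24e^\varepsilon T^{k+2}$ and $\delta\le1/S$. Every agent that is $(\varepsilon,\delta)$-private against $k+1$ colluders satisfies*

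$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\sqrt T}{64\pi(k+2)}$$

*on some MDP in $\mathcal L_{S,k}$. In particular, this holds for every $(\varepsilon,\delta)$-JDP agent.*

The idea is that the nuisance terms of a sum can be cancelled by measuring them on $k+1$ other users, whose actions then form a secret sharing of the state. The full proof is in Appendix A.

## 7 Tightness of the Separation

Two general conversions limit how far apart the definitions can be. They are proved in Appendix B.

**Theorem 10.** *Let $\varepsilon\in(0,1]$, $\alpha\in(0,H]$ and $\beta\in(0,1)$.*

*(a) Consider any class of MDPs with horizon $H$. Suppose an $\varepsilon$-forward-JDP agent uses $T$ episodes and releases an $\alpha$-optimal policy with probability at least $\frac12$ on each member. Let $K=\lceil2e^{\varepsilon T}\ln(2/\beta)\rceil$. Then an $\varepsilon$-JDP agent releases a $2\alpha$-optimal policy with probability at least $1-\beta$ on each member, using*

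$$O\Big(K\Big(\frac{H^2}{\alpha^2}+\frac H{\alpha\varepsilon}\Big)\ln\frac K\beta\Big)\ \text{ episodes.}$$

*(b) Suppose $H=1$ and the rewards lie in a known set of $R$ values. For any agent using $T$ episodes, there is an $\varepsilon$-JDP agent using $O(SRT^2/(\varepsilon\beta))$ episodes such that, on every such MDP, the laws of their released policies are within total variation distance $\beta$.*

Fix $\varepsilon$ and $\beta$, and let $S$ grow. On $\mathcal C_{S,1}$, Relay uses $T=O(\log S/\varepsilon)$ episodes, while JDP requires $\Omega(S^{1/3})=e^{\Omega(\varepsilon T)}$. So the exponent in (a) is optimal up to a universal constant.

On $\mathcal C_{S,\ell}$, part (b) and Theorem 5 show that the JDP sample complexity is $\tilde\Theta(S)$. By (b), no one-step class with a constant number of reward values and polylogarithmic forward complexity can require more.

## 8 Conclusion

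Earlier users act before a given user arrives, yet admitting them to the coalition can increase the cost of learning exponentially. Their actions can serve as a key that hides the user's state from the future, and some problems can be learned quickly only by using such a key. Consequently, no general transformation from forward JDP to JDP has polynomial overhead in the number of episodes, even if it may relax pure privacy to approximate privacy.

Our constructions use many actions, and the linear one uses noiseless rewards in high dimension. It remains open how large the gap can be for one-step problems with two actions.

## A Linear Rewards. Proof of Theorem 9

### A.1 Upper Bound

We use a block agent with $\Theta=\{+,-\}$ and $n=\lceil2\ln T/\varepsilon\rceil$ blocks of $k+2$ episodes. In each block it draws independent uniform $g_1,\dots,g_k\in\mathbb Z_S$ and proceeds as follows.

1. It plays $\mathrm{single}(i,g_i)$ for $i=1,\dots,k$.
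2. It plays $\mathrm{sum}(g_1,\dots,g_k)$ and observes that user's state $s$.
3. It plays $\mathrm{single}(0,g_0)$, where $g_0=s+g_1+\dots+g_k$.

After $\frac14$ is subtracted from each reward, the reward of the sum minus the rewards of the singles equals $\theta$. The block gives score $1$ to the sign of this number, with ties going to $+$, and score $0$ to the other sign. By (1), a suboptimal sign is selected with probability at most $e^{-\varepsilon n/2}\le1/T$. This gives the regret bound.

For privacy, the only user whose data affect the actions in a block is the one in step 2. The other members of the block see one value each of $g_0,\dots,g_k$, and any $k$ of these values are independent and uniform, whatever $s$ is. A coalition of size $k$ sees at most $k$ of them, and the later users see only $g_0$. Lemma 1 applies in both cases. ∎

### A.2 Lower Bound

Let $\theta=\pm\gamma$, where $\gamma=c/(4\pi\sqrt T)$. Draw all other parameters independently from the symmetric density

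$$f(u)=\frac1c\cos^2\Big(\frac{\pi u}{2c}\Big)\,\mathbf 1[|u|\le c].$$

Let $P_+$ and $P_-$ be the resulting laws of the transcript of states, actions and rewards. We will show that $\mathrm{TV}(P_+,P_-)\le\frac12$.

**Open transcripts.** We refer to the parameters $x_i(g)$ as *variables*. Call a sequence of state-action pairs *open* if its states are distinct and every sum episode involves a variable that appears in no other episode.

Suppose every variable of sum episode $t$ appears elsewhere. Then there are $t_0,\dots,t_k\ne t$, not necessarily distinct, such that episode $t_i$ involves a variable $x_i(g_i)$ and

$$s_t=g_0-g_1-\dots-g_k.$$

An episode involves at most one variable with subscript $i$. So the right side is determined by the states and actions of the coalition $\{t_0,\dots,t_k\}$. For fixed parameters and a fixed tuple $(t,t_0,\dots,t_k)$, Lemma 6 bounds the probability of this equality by $e^\varepsilon/S+\delta$. Therefore

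$$P_\pm[\text{not open}]\le\frac{T^2}{2S}+T^{k+2}\Big(\frac{e^\varepsilon}S+\delta\Big)\le\frac18. \tag{3}$$

**A simulator.** We reproduce open transcripts from independent samples $\xi_1,\dots,\xi_T$ with density $f(\cdot-\theta)$, with no other access to $\theta$. The simulator draws uniform states and runs the agent. It marks each variable as *unseen*, *pending* or *assigned*, and initially all are unseen. A pending variable belongs to one earlier sum episode, which keeps a queue of numbers.

In episode $t$, each pending variable that the episode involves first removes a number from its queue and is assigned that number. The simulator then answers as follows.

- *Single.* If the variable is unseen, assign it a fresh sample from $f$. Return $\frac14$ plus its value.
- *Sum.* Let $m$ be the number of its unseen variables. Make them pending, and create a queue of $m-1$ fresh samples from $f$. Return $\frac14$, plus the values of its assigned variables, plus the total of the queue, plus $\xi_t$.
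- *Action $\pm$.* Return $\frac34\pm\xi_t$.

If $m=0$ or a required queue is empty, the simulator gives up and returns $0$ from then on. Let $Q_\pm$ be the laws of the simulated transcript.

First fix an open sequence of states and actions in advance. The simulator never gives up on it, because each sum has a variable that is unseen when the sum is played and is never assigned. The sequence determines which sample goes to which variable, so the assigned values are independent with density $f$.

At the end of the sequence, the reward of sum episode $t$ equals $\frac14$, plus the values of its assigned variables, plus a remainder. If $p\ge1$ of its variables are still pending, the remainder is $\xi_t$ plus $p-1$ unused queue entries. Those $p$ variables appear in no other episode. In the real model the same decomposition holds, with remainder $\theta$ plus those $p$ variables. The two remainders have the same law. In both models, the remainders are independent of each other and of the assigned values.

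The real reward of action $\pm$ is $\frac34\pm(\theta\pm z(s_t))$. Since the states are distinct and $f$ is symmetric, these rewards also have the simulated joint law, independently of the rest. Thus the real and simulated reward vectors have the same law on every fixed open sequence.

To pass to an adaptive agent, fix its coins and the states. In both models, a reward depends only on the environment's randomness and the episodes so far. So the agent plays a given action sequence exactly when the reward vector of that fixed sequence lies in a certain set, and this set is the same in both models. Hence $P_\pm$ and $Q_\pm$ agree on all sets of open transcripts. By (3),

$$\mathrm{TV}(P_\pm,Q_\pm)\le\tfrac18 .$$

**Indistinguishability.** The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\|(\sqrt f)'\|_2=\pi/(2c)$. It follows that

$$\big\|\sqrt{f(\cdot-\gamma)}-\sqrt{f(\cdot+\gamma)}\big\|_2\le\frac{\pi\gamma}c .$$

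This Hellinger distance bounds total variation, and its square is subadditive over independent samples. The simulator depends on $\theta$ only through $\xi_1,\dots,\xi_T$, so

$$\mathrm{TV}(Q_+,Q_-)\le\frac{\pi\gamma\sqrt T}c=\frac14 .$$

The triangle inequality gives $\mathrm{TV}(P_+,P_-)\le\frac12$. In particular, $P_+[a_t\ne+]+P_-[a_t\ne-]\ge\frac12$ for every $t$.

Every action other than the sign of $\theta$ loses at least $2\gamma$. Averaged over the sign and the other parameters, the expected regret is therefore at least

$$T\cdot2\gamma\cdot\frac14=\frac{\sqrt T}{64\pi(k+2)} .$$

Some MDP in the class attains at least this average. ∎

## B General Conversions. Proof of Theorem 10

### B.1 Part (a)

Forward JDP protects the released policy with respect to every user. Fix a dummy sequence $U_0$. Replacing users one at a time shows that, for every sequence $U$ and every set $E$ of policies,

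$$\Pr[\pi_{T+1}(U_0)\in E]\ge e^{-\varepsilon T}\Pr[\pi_{T+1}(U)\in E].$$

Let $E$ be the set of $\alpha$-optimal policies of the true MDP, and average over $U$. A run on $U_0$ then lands in $E$ with probability at least $e^{-\varepsilon T}/2$.

The new agent performs $K$ independent runs on $U_0$ internally. With probability at least $1-\beta/2$, one of the resulting policies is $\alpha$-optimal. It plays each policy on $m$ fresh users, adds Laplace noise of scale $H/(m\varepsilon)$ to each average return, and releases the policy with the largest noisy average.

By Hoeffding's inequality and the Laplace tail bound, some

$$m=O\Big(\Big(\frac{H^2}{\alpha^2}+\frac H{\alpha\varepsilon}\Big)\ln\frac K\beta\Big)$$

makes all $K$ estimates accurate to within $\alpha/2$ with probability at least $1-\beta/2$. On both events, the released policy is $2\alpha$-optimal.

For privacy, condition on the $K$ policies, which do not depend on the data. Changing user $t$ leaves the other users' actions unchanged and moves one average by at most $H/m$. The Laplace noise therefore gives $\varepsilon$-JDP. ∎

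### B.2 Part (b)

We use the following sampler. Each of $m$ users contributes at most one item from a finite set $\mathcal Y$. Let $c_y$ be the number of copies of $y$, let $B=\sum_yc_y$, and put $\kappa=2/\varepsilon$. The sampler outputs $y$ with probability

$$\frac{c_y+\kappa}{B+\kappa|\mathcal Y|}.$$

Changing one user changes the numerator and the denominator by at most $1$ each, and both are at least $\kappa$. The probability thus changes by a factor of at most $(1+1/\kappa)^2\le e^\varepsilon$.

Suppose each user independently contributes, with probability $p>0$, an item with law $P$. The sampler returns either a uniformly chosen contributed item or a uniform element of $\mathcal Y$. Its total variation distance from $P$ is therefore at most

$$\mathbb E\,\frac{\kappa|\mathcal Y|}{B+\kappa|\mathcal Y|}\le\kappa|\mathcal Y|\;\mathbb E\,\frac1{B+1}\le\frac{\kappa|\mathcal Y|}{mp}. \tag{4}$$

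We simulate each episode of the given agent with two fresh batches of $m$ users. The first batch receives a fixed action and contributes its states. The sampled state $s$ is passed to the simulated agent, which returns an action $a$. The second batch receives $a$. Its users in state $s$ contribute their rewards, provided these lie in the known set. The sampled reward is passed to the simulated agent.

Let $p_0$ be the initial state distribution. By (4), a simulated episode can be coupled with a real one except with probability

$$\frac{\kappa S}m+\sum_{s:\,p_0(s)>0}p_0(s)\,\frac{\kappa R}{m\,p_0(s)}\le\frac{2\kappa SR}m .$$

Taking $m=\lceil2\kappa SRT/\beta\rceil$ couples all $T$ episodes, and hence the released policies, except with probability $\beta$. The simulation uses $2mT$ episodes.

Each user enters one call to the sampler. All actions and the released policy are functions of earlier sampler outputs and the simulated agent's coins. The new agent is therefore $\varepsilon$-JDP. ∎
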